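\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Sparse Combinatorial Group Testing\\ with a Few False Positives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A disjunct matrix that finds $d$ defective items among $n$ cannot improve on individual testing unless some item is tested more than $d$ times. We study how far the number of tests per item can be lowered when the tests are noiseless and the cover decoder may return fewer than $L$ false positives, where $L\le d$.

Fix $d$, $L$ and $\alpha>1$, and let $W$ be the least number of tests per item for which $n^{1/\alpha+o(1)}$ non-adaptive tests suffice as $n\to\infty$. With $l=\lceil\alpha\rceil-1$ and $J=\alpha/(l+1-\alpha)$, we prove that
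\[
W=\frac{ld}{L}+\Theta\Big(\min\Big\{L,\frac dL,J\Big\}\Big)+O(1),
\]
where the implied constants depend only on $l$. If $\alpha$ is not an integer and both $L$ and $d/L$ are large, then $W$ is $\lceil ld/L+J\rceil$ or one less, so random designs are optimal to within a single test per item. If $\alpha$ is an integer, there is a phase transition at list size $\sqrt d$. As $d$ grows, $W\sim(\alpha-1)d/L$ for $L=o(\sqrt d)$, whereas $W\sim\alpha d/L$ for $\sqrt d\ll L\ll d$. The designs below the transition replace the Reed--Solomon code of Kautz and Singleton by a code made of Gaussian integer matrices with a common Gram matrix. We also give bounds that hold when $d$ grows with $n$, and bounds for tests of limited size.
\end{abstract}

\section{Introduction}

In group testing \cite{dorfman}, a population of $n$ items contains at most $d$ defective ones, and a test on a subset reveals whether that subset contains a defective item. A non-adaptive design with $t$ tests is a $t\times n$ binary matrix. The usual decoder, called the cover decoder, discards every item that appears in a negative test and returns the rest. It never misses a defective item, and the matrices for which it never returns anything else are the $d$-disjunct matrices \cite{ks}.

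Inan, Kairouz and \"Ozg\"ur \cite{iko} asked how many tests are needed when each item can take part in at most $w$ of them. In their application to random access, $w$ is the energy spent by a device. The answer for disjunct matrices is a staircase \cite{ks,eff,iko}. For fixed $d$, the number of tests has order $n^{1/\lceil w/d\rceil}$. It is linear in $n$ up to $w=d$, has order $\sqrt n$ from $w=d+1$ to $w=2d$, and so on. The energy of each device must therefore grow linearly with the number of active devices.

A natural way around this cost is to tolerate a few false positives. Designs for which the cover decoder always returns fewer than $L$ of them are called $(d,L)$-list-disjunct. They go back to D'yachkov and Rykov \cite{dr}, and they are a standard tool for two-stage testing \cite{dgv} and fast decoding \cite{inr}. This paper determines what happens to the staircase for these designs.

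Let $W=W(d,L,\alpha)$ be the least column weight for which $n^{1/\alpha+o(1)}$ tests suffice, where $1\le L\le d$ and $\alpha>1$ are fixed and $n\to\infty$. Throughout the paper we write
\begin{equation}\label{eq:notation}
\lambda=\frac dL,\qquad l=\lceil\alpha\rceil-1,\qquad k=l+1,\qquad J=\frac{\alpha}{k-\alpha}\in(l,\infty].
\end{equation}
For $L=1$ the staircase says that $W=ld+1$. We show that in general
\[
W=l\lambda+\Theta(\min\{L,\lambda,J\})+O(1),
\]
with constants depending only on $l$. Each term of the minimum corresponds to a different regime.

When $\alpha$ is not an integer and $L$ and $\lambda$ are large, we find the additive term exactly: $W=\lceil l\lambda+J-o(1)\rceil$. The jump of the staircase thus turns into a ramp, on which $j>l$ tests per item beyond $l\lambda$ buy the exponent $\alpha=kj/(j+1)$ in the limit.

A ramp never reaches the next step, so integer values of $\alpha$ behave differently. Consider $n^{1/2+o(1)}$ tests. If $\sqrt d\ll L\ll d$, we prove that $(2+o(1))d/L$ tests per item are necessary and sufficient. If $L=o(\sqrt d)$, then $(1+o(1))d/L$ tests per item are necessary and sufficient, which is half of what the random coding bound requires. The construction behind this also gives the exact exponent of $t$ on most of each step (Corollary~\ref{cor:plateau}).

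\subsection{Comparison with Prior Work}

Deleting a bounded number of columns from a $(d,L)$-list-disjunct matrix leaves a $\lfloor\lambda\rfloor$-disjunct one \cite{dr}. Together with the bound of Erd\H{o}s, Frankl and F\"uredi \cite{eff}, this gives $W>l\lfloor\lambda\rfloor$. The standard random coding argument gives $W\le\lceil\alpha(\lambda+1)\rceil$. Table~\ref{t1} compares these bounds with ours.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Regime & Earlier lower bound & Earlier upper bound & This paper\\ \hline
$\alpha\notin\mathbb Z$, \ $L\to\infty$ & $(1-o(1))\,l\lambda$ & $(1+o(1))\,\alpha\lambda$ & $\lceil l\lambda+J-o(1)\rceil$\\ \hline
$\alpha=l+1$, \ $L=o(\sqrt d)$ & $(1-o(1))\,l\lambda$ & $(1+o(1))\,(l+1)\lambda$ & $(1+o(1))\,l\lambda$\\ \hline
$\alpha=l+1$, \ $L=\omega(\sqrt d)$ & $(1-o(1))\,l\lambda$ & $(1+o(1))\,(l+1)\lambda$ & $(1+o(1))\,(l+1)\lambda$\\ \hline
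\end{tabular}
\vspace{3pt}
\caption{General bounds on $W(d,L,\alpha)$ for fixed $\alpha$, as $\lambda=d/L\to\infty$.}
\label{t1}
\end{table}

The closest earlier work is by D'yachkov, Polyanskii, Vorobyev and Shchukin \cite{dpvs}, who determined the rate of long list-decoding codes over large alphabets. In our notation this is the limit $\alpha\to\infty$, in which the difference between $l$ and $\alpha$ disappears. De Bonis \cite{debonis} studied list decoding under the related constraint of few positive responses. Sparse designs with a small error probability are studied in \cite{ggjz,gebhard}. Exponents for the related union-free and cancellative hypergraphs are obtained in \cite{st,lsz,lsz2,ksw}.

Several of our tools are borrowed. Restricting a linear code to a sphere is the method of Behrend \cite{behrend} and of Ruzsa and Szemer\'edi \cite{rs}. Alon and Shapira \cite{as} extended it to codes of higher dimension, and Shangguan and Tamo \cite{st} applied their result to cancellative hypergraphs. We add Hermitian forms and a dimension count, which control all the items that meet two given items at once. Our lower bounds use own subsets as in \cite{eff}, the sunflower lemma \cite{er}, and rooted trees with evenly spread leaves in the manner of Bukh and Conlon \cite{bc}. The additional idea is to replicate one tree along many different coordinates, with the roles of defective and non-defective items exchanged between the tree and its replicas.

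\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} states and proves the results, with two lemmas deferred to the appendices. Section~\ref{sec:dec} treats decoding, Section~\ref{sec:app} returns to random access, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{List-Disjunct Matrices}

\begin{definition}
A binary matrix is \emph{$(d,L)$-list-disjunct} if no Boolean sum of at most $d$ columns covers $L$ other columns.
\end{definition}

Let $t(n,d,L,w)$ be the least number of rows of such a matrix with $n$ columns, each of weight at most $w$. Then $W(d,L,\alpha)$ is the least $w$ with $t(n,d,L,w)\le n^{1/\alpha+o(1)}$. In statements that do not mention $\alpha$, the letter $l$ is an arbitrary positive integer and $k=l+1$.

\subsection{Matrices and Codes}

A \emph{code} of length $w$ over $q$ symbols assigns a word to each item. The words need not be distinct. For $P\subseteq[w]$, we write $a\sim_Pc$ if the words of the items $a$ and $c$ agree on $P$. A \emph{cell} of $a$ is a pair $(a,p)$ with $p\in[w]$, and $c$ \emph{covers} this cell if $a\sim_{\{p\}}c$.

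A \emph{configuration} is a pair $(S,T)$ of disjoint sets of items such that every cell of every item of $T$ is covered by an item of $S$. The items of $T$ are its \emph{targets}. The configuration is \emph{forbidden} if $|T|=L$ and $|S|\le d$. Its \emph{gain} is
\[
w|T|-l|S|.
\]
A configuration with $L$ targets is forbidden exactly when its gain is at least $(w-l\lambda)L$.

Following Kautz and Singleton \cite{ks}, we turn a code into a matrix by replacing each symbol with a unit vector of length $q$. A code without forbidden configurations then gives a $(d,L)$-list-disjunct matrix with $wq$ rows and column weight $w$.

Conversely, take a $(d,L)$-list-disjunct matrix with $t\ge1$ rows and column weights at most $w$. List the support of each column and pad the list with a dummy symbol. This gives a code of length $w$ over $t+1$ symbols without forbidden configurations. All our lower bounds are proved for this code.

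\subsection{Two Standard Facts}

\begin{proposition}\label{prop:std}
If $w\ge k(\lambda+1)$, then $t(n,d,L,w)=O(n^{1/k})$ for fixed $d$, $L$ and $w$.
\end{proposition}
\begin{proof}
Let $n\ge d+L$, and choose all symbols independently and uniformly from $q=\lceil 2dn^{1/k}\rceil$ values. There are at most $n^{d+L}$ disjoint pairs $(S,T)$ with $|S|=d$ and $|T|=L$. Each is a configuration with probability at most $(d/q)^{wL}<n^{-(d+L)}$.
\end{proof}

Call $M$ distinct maps on a common domain a \emph{sunflower} if at each point of the domain their values are all equal or all different. Applied to the graphs of the maps, the lemma of Erd\H{o}s and Rado reads as follows.

\begin{proposition}[\cite{er}]\label{prop:sun}
Any family of more than $v!\,M^v$ maps on a domain of size $v$ contains a sunflower of $M$ maps.
\end{proposition}

\section{Main Results}\label{sec:main}

\subsection{Sparse Codewords}

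\begin{theorem}\label{thm:main}
Let $1\le L\le d$ and $\alpha>1$. With the notation \eqref{eq:notation}, put $\Delta=\min\{L,\lambda,J\}$ and $W=W(d,L,\alpha)$.
\begin{enumerate}
\item[(a)] We have
\[
l\lambda+\frac{\Delta}{8k}-k-1\ \le\ W\ \le\ l\lambda+k\Delta+k+1.
\]
\item[(b)] Let $\alpha$ be a non-integer and let $\gamma>0$. If $L$ and $\lambda$ are large enough in terms of $\alpha$ and $\gamma$, then
\[
l\lambda+J-\gamma<W\le\lceil l\lambda+J\rceil .
\]
\item[(c)] Let $\alpha=k$. Then $W=l\lambda+O(L)$ and $W=k\lambda+O(1+\lambda^2/L)$, with constants depending only on $k$.
\end{enumerate}
\end{theorem}

Since $\lambda^2/L=\lambda\cdot d/L^2$, part (c) gives the phase transition at $L\asymp\sqrt d$. We derive the theorem from three lower bounds and two constructions.

\subsection{Lower Bounds}

The first bound gives the leading term $l\lambda$. It remains useful when $d$ and $L$ are powers of $n$.

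\begin{theorem}\label{thm:coarse}
If $1\le w\le l(\lambda-2)$, then every $t\times n$ $(d,L)$-list-disjunct matrix with column weights at most $w$ satisfies
\[
n\le 4w(ew^2)^{l+1}\,L\,(1+t/L)^l .
\]
\end{theorem}
\begin{proof}
Suppose that $n$ is larger, and regard the code as having $q=t+L$ symbols. Split $[w]$ into $g=\lceil w/l\rceil$ blocks of size at most $l$. Put $s=\lfloor L/g^2\rfloor+1$ and $m=L+g(s-1)$. Then $s\le q$, $s\le m\le2L$ and $gm\le(g+1)L\le d$.

The \emph{profile} of an $s$-set of items on a block $P$ records, for each $p\in P$, the set of symbols that its members use at $p$. A block has at most $(eq/s)^{sl}$ profiles. Call an $s$-set \emph{bad} if on some block at most $\binom ms$ of the $s$-sets have its profile. The expected number of bad subsets of a uniformly random $m$-set of items is at most
\[
g\binom ms\Big(\frac{eq}{s}\Big)^{sl}\Big(\frac mn\Big)^s
\le\Big(4g(eg^2)^{l+1}\Big(\frac qL\Big)^l\frac Ln\Big)^s<1 .
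\]
Fix an $m$-set $T$ with no bad subset.

For each block $P$, consider the sets of at most $m$ items that cover all cells of $T$ with coordinates in $P$. The set $T$ is one of them. Let $S_P$ be one with the fewest items in $T$. If $S_P\cap T$ contained an $s$-set $U$, then some $s$-set $U'\not\subseteq T$ would have the same profile on $P$. Replacing $U$ by $U'$ would reduce $|S_P\cap T|$. Hence $|S_P\cap T|\le s-1$.

The union $S$ of the sets $S_P$ has at most $gm\le d$ items, and $|T\setminus S|\ge L$. This gives a forbidden configuration.
\end{proof}

The other two bounds locate the second term.

\begin{theorem}\label{thm:star}
Let $H\ge0$ and $w\ge1$ be integers with $H=0$ or $w\ge l(H+1)$. If
\[
w\le l\lambda-k+\frac{lH}{k}-\frac{lH^2}{L},
\]
then every $t\times n$ $(d,L)$-list-disjunct matrix with column weights at most $w$ satisfies $n\le C\,(t^l+t^{kH/(H+1)}+L)$, where $C$ depends only on $l$ and $w$.
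\end{theorem}

\begin{theorem}\label{thm:tree}
For every non-integer $\alpha>1$ and every $\gamma>0$ there are $B$ and $\alpha'<\alpha$ with the following property. If $L\ge B$ and $B\le w\le l\lambda+J-\gamma$, then every $t\times n$ $(d,L)$-list-disjunct matrix with column weights at most $w$ satisfies $n\le C\,(t^{\alpha'}+L)$, where $C$ depends only on $\alpha$, $\gamma$ and $w$.
\end{theorem}

The two proofs share three steps, which we describe first. We work with a code of length $w$ over $q=t+1$ symbols.

\emph{Step 1: Small configurations suffice.}

\begin{lemma}\label{lem:acc}
Let $j\ge-k$, $L_0\ge1$ and $n_0>wq^l$. Suppose that any $n_0$ items contain a configuration with $1\le|T|\le L_0$ and gain at least $j|T|$. If $w\le l\lambda+j-(j+k)L_0/L$ and $n\ge n_0+(w+1)L$, then there is a forbidden configuration. For $j=-k$ the supposition always holds.
\end{lemma}
\begin{proof}
Split $[w]$ into $\lceil w/l\rceil$ blocks of size at most $l$. Among any $n_0$ items, at most $wq^l$ have a unique pattern on some block. Every other item is the only target of a configuration with gain greater than $-l$. This proves the last assertion.

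We may assume $|S|\le w|T|$ in every configuration. Repeatedly find and remove a configuration as in the supposition, until fewer than $L_0$ of the required $L$ targets are missing. Supply the missing targets one at a time, as in the first paragraph. At most $(w+1)L$ items are removed, so all these steps are possible. The union has $L$ targets and gain at least $jL-(j+k)L_0\ge(w-l\lambda)L$.
\end{proof}

\emph{Step 2: Common and rare sets.} Fix $L_0$ and a set of $n_0$ items. Call $P\subseteq[w]$ \emph{common} for an item $a$ if more than $L_0$ of the items agree with $a$ on $P$, and \emph{rare} otherwise. Some class $\mathcal C$ of at least $2^{-2^w}n_0$ items has the same common sets. From now on, common and rare refer to this class.

If a set of size at most $l$ is rare, then $|\mathcal C|\le L_0q^l$. We always take $n_0$ large enough to exclude this. If $T\subseteq\mathcal C$ has at most $L_0$ items, then the cells of one target on one common set can be covered by a single item outside $T$.

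This gives a way to complete partial configurations. Suppose that we have \emph{marked} $u$ cells of $T$, all covered by a set $S_0$ that is disjoint from $T$. Call $u-l|S_0|$ the \emph{credit}. Cover the unmarked cells of each target $l$ at a time. The result is a configuration with
\begin{equation}\label{eq:complete}
\text{gain}\ \ge\ \text{credit}-(l-1)\cdot\#\{\text{targets whose number of unmarked cells is not divisible by }l\}.
\end{equation}
Marking the previously unmarked cells of a target on a common $k$-set raises the credit by at least one.

\emph{Step 3: Trees and their replicas.} A \emph{gadget} is a tree with \emph{target nodes} and \emph{helper nodes}. Every edge joins nodes of different kinds, and every helper node has degree one or two. Each helper node of degree one also has a dangling half-edge, called a \emph{port}. Every edge and every port carries a nonempty set of coordinates, subject to two rules:
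\begin{itemize}
\item the two sets at a helper node partition a rare $k$-set;
\item the sets at a target node are pairwise disjoint.
\end{itemize}

A \emph{realization} is a map $\phi$ from the nodes to $\mathcal C$ with $\phi(u)\sim_P\phi(v)$ for every edge $uv$ carrying $P$. The \emph{random realization} maps a root to a uniform item of $\mathcal C$. It maps each further node to a uniform item among those of $\mathcal C$ that agree with the image of its parent on the connecting edge. Every node is mapped to a uniform item, and the law depends neither on the root nor on the ports. The restriction to a subtree is the random realization of that subtree.

Let $K$ be a connected set of nodes. Its \emph{boundary} consists of its ports and of the edges with exactly one end in $K$. A \emph{replica} of $\phi$ on $K$ is an injective realization $\psi$ of the subtree $K$ such that $\psi(u)\sim_P\phi(u)$ whenever a boundary element at $u\in K$ carries $P$. Given $M>L_0$, call $K$ \emph{free} if it contains a target node and has $M$ replicas, no two of which agree at any node.

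\begin{lemma}\label{lem:free}
Consider a gadget with $s$ target nodes and $r$ helper nodes, and let $\delta>0$. There is $C=C(r,s,M,\delta)$ such that the following holds if $|\mathcal C|\ge C(q^l+q^{kr/(r+s)})$. With probability at least $1-\delta$, the random realization is injective and has a free set.
\end{lemma}

The proof is in Appendix~\ref{app:free}.

We will select $R$ replicas of one realization $\phi$, each from a free set. If $M>(R+1)(r+s)^2$, they can be selected greedily so that their images are disjoint from each other and from the image of $\phi$. Indeed, each item already used rules out at most $r+s$ of the $M$ candidates. We always take $M$ this large.

A replica $\psi$ on $K$ is used with the roles in $\phi$ and $\psi$ reversed:
\begin{itemize}
\item For a target node $u\in K$, put $\psi(u)$ in $T$ and $\phi(u)$ in $S_0$. Mark the cells of $\psi(u)$ on all edges at $u$.
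\item For a helper node $v\in K$, put $\psi(v)$ in $S_0$ and $\phi(v)$ in $T$. Mark the cells of $\phi(v)$ on the boundary element at $v$, if there is one.
\end{itemize}
For a helper node $v\in K$, the new item $\psi(v)$ covers $k$ marked cells. For a helper node outside $K$ that is adjacent to $u\in K$, the cells on the connecting edge are covered by $\phi(u)$. Each item $\phi(u)$ lowers the credit by $l$, once for all replicas. Apart from this cost, if the cells marked for $\psi$ were unmarked before, then
\begin{equation}\label{eq:credit}
\psi\text{ raises the credit by at least the number of helper nodes adjacent to target nodes of }K.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
For $H=0$, apply Lemma~\ref{lem:acc} with $j=-k$. For $H\ge1$, apply it with $j=lH/k-k$, with $L_0=kH$, and with $n_0$ a large multiple of $q^l+q^{kH/(H+1)}$. It remains to find the small configuration.

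Take a largest family of disjoint common $k$-sets whose number $g$ satisfies $gk\le lH$. If $gk>lH-k$, mark these sets in a single item of $\mathcal C$. By \eqref{eq:complete}, the gain is at least $g-(l-1)\ge j$.

Otherwise, all $k$-subsets of the set $\Omega$ of remaining coordinates are rare. Put $h=\lfloor(lH-gk)/l\rfloor$. Then $1\le h\le H$ and $|\Omega|\ge l(h+1)$. Let the gadget be a star with one target node and $h$ helper nodes, whose edges carry disjoint $l$-subsets of $\Omega$. Each port carries one coordinate of $\Omega$ outside its own edge. Choose $R=lh$ assignments of coordinates to the ports, such that each port receives $R$ different coordinates.

Apply Lemma~\ref{lem:free} with $\delta=1/(2R)$ to each assignment. Some injective realization $\phi$ has a free set under all $R$ assignments. Select one replica for each assignment, and put the images under $\phi$ of all $h$ helper nodes in $T$. Then $|T|=R+h=kh\le L_0$.

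No cell is marked twice, so by \eqref{eq:credit} the credit is at least $Rh-l$. Now also mark the $g$ common sets in every target. By \eqref{eq:complete}, the gain divided by $|T|$ is at least
\[
\frac{lh}{k}-\frac{l}{kh}+g-(l-1)\ \ge\ \frac{lH}{k}-2-(l-1)=j. \qedhere
\]
\end{proof}

A star has an integer number of helper nodes per target node. To reach the real number $J$ we need a longer tree.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
We may assume $\gamma<J-l$. Put $j=J-\gamma/3>l$. Choose $s$ so large that $r=\lceil sj\rceil+1<sJ$. Then $\alpha'=kr/(r+s)$ satisfies $l<\alpha'<kJ/(J+1)=\alpha$. Let
\[
R=\lceil 3(jr+l(r+s))/\gamma\rceil,\qquad L_0=Rs+r,
\]
and let $n_0$ be a large multiple of $q^{\alpha'}$. We will find among any $n_0$ items a configuration with $1\le|T|\le L_0$ and gain at least $(j-\gamma/3)|T|$. For large $B$, the theorem then follows from Lemma~\ref{lem:acc}, applied with $j-\gamma/3$ in place of $j$.

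If there are $\lceil j\rceil+l$ disjoint common $k$-sets, a single target has gain at least $j$ by \eqref{eq:complete}. Otherwise there is a set $\Omega$ of at least $w-k(\lceil j\rceil+l)$ coordinates, all of whose $k$-subsets are rare.

\emph{The gadget.} Take a path $v_0,u_1,v_1,\dots,u_s,v_s$ with target nodes $u_i$ and helper nodes $v_i$. Attach $\lceil ij\rceil-\lceil(i-1)j\rceil-1$ further helper nodes to $u_i$. There are $r$ helper nodes in total, and any $s'\ge1$ consecutive target nodes are adjacent to more than $s'j$ of them.

We next fix the sizes of the coordinate sets. The two sizes at each helper node will add up to $k$. Give size one to the edge $v_0u_1$ and to the edges off the path. For $i=1,\dots,s$ in turn, choose the size of $u_iv_i$ in $\{1,\dots,l\}$ so that the sizes at $u_i$ add up to $w$ modulo $l$. Fill the $kr$ resulting positions with distinct, uniformly random coordinates from $\Omega$. Let $\phi$ be the random realization.

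\emph{Many boundaries for one realization.} By Lemma~\ref{lem:free} with $\delta=1/2$, there is a fixed $K$ such that, with probability at least $c=2^{-r-s-1}$, the map $\phi|_K$ is injective and $K$ is free. This event depends only on the coordinates inside $K$, on $\phi|_K$, and on the coordinates on the boundary of $K$.

Given the inner coordinates, the boundary coordinates are independent of $\phi|_K$. They form a uniform tuple of distinct coordinates from the rest of $\Omega$. We can therefore fix the inner coordinates and an injective $\phi|_K$ so that at least a fraction $c$ of the boundary tuples make $K$ free.

A random boundary tuple meets a given set of at most $Rkr$ coordinates with probability at most $R(kr)^2/(|\Omega|-kr)$. This is less than $c$ when $B$ is large. Hence there are $R$ pairwise disjoint boundary tuples that make $K$ free. Select one replica for each of them.

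\emph{The gain.} Let $K$ contain $s'\ge1$ target nodes, which are consecutive on the path. Then $Rs'\le|T|\le Rs'+r\le L_0$. No cell is marked twice, so by \eqref{eq:credit} the credit is at least $Rs'j-ls$. By the choice of sizes, the number of unmarked cells of each target in a replica is divisible by $l$. By \eqref{eq:complete}, the gain is at least
\[
Rs'j-l(r+s)\ \ge\ j|T|-jr-l(r+s)\ \ge\ (j-\gamma/3)|T|. \qedhere
\]
\end{proof}

\subsection{Constructions}

The first construction is random. Its analysis lets every item cover $l$ cells for free, and bounds only the excess.

\begin{theorem}\label{thm:random}
Let $\alpha>1$ be a non-integer. For all $d$, all $n\ge L$ and all integers $w\ge l\lambda+J$,
\[
t(n,d,L,w)\le43\,w^2L\,(n/L)^{1/\alpha}.
\]
\end{theorem}
\begin{proof}
Put $b=(n/L)^{1/\alpha}$, $q=\lceil42wLb\rceil$, $\eta=wL/q$ and $\theta=21b^{k-\alpha}$. Then $\theta\eta\le1/2$ and $2n\theta\eta^k\le L$. Choose all symbols of the code independently and uniformly from $[q]$.

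Fix a set $T$ of $L$ items. Let $wL-r$ be the number of distinct pairs (coordinate, symbol) used by $T$. For $c\notin T$, let $y_c$ be the number of these pairs that $c$ uses. Put $X=r+\sum_{c\notin T}\max\{y_c-l,0\}$. If $(S,T)$ is forbidden, then $wL-r\le\sum_{c\in S}y_c$, and so $X\ge wL-ld\ge JL$.

Reveal the symbols of $T$ one at a time. Each repeats an earlier pair with conditional probability at most $L/q$, so $\mathbb E\,\theta^r\le(1+\theta L/q)^{wL}\le e^{L}$. Given the words of $T$, the variables $y_c$ are independent and $\mathbb P(y_c\ge i)\le\eta^i$. Hence
\[
\mathbb E\,\theta^X\le e^L\Big(1+\sum_{i\ge1}\theta^i\eta^{l+i}\Big)^n\le e^L(1+2\theta\eta^k)^n\le e^{2L}.
\]
We have $\theta^J=21^Jb^\alpha$ and $\binom nL\le(eb^\alpha)^L$. By Markov's inequality and the union bound, a forbidden configuration exists with probability at most $(e^3/21^J)^L<1$.
\end{proof}

The term $J$ tends to infinity as $\alpha$ increases to an integer. The second construction reaches the integer itself.

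\begin{theorem}\label{thm:sphere}
For every $l\ge1$ there is a constant $C$ with the following property. For all $2\le w\le n$, there is a matrix with $n$ columns of weight $w$ and
\[
t\le n^{1/k}\exp\big(C\sqrt{\log n\log w}\big)
\]
rows that is $(d,L)$-list-disjunct for all $d$ and $L$ with $w>l\lambda+k(L-1)$.
\end{theorem}

We need vectors in sufficiently general position. A star denotes the conjugate transpose.

\begin{lemma}\label{lem:generic}
For $w\ge2$ there are $e_1,\dots,e_w\in\mathbb Z[\mathrm i]^k$, with entries of modulus at most $w^{O_k(1)}$, that have the following two properties.
\begin{enumerate}
\item[(i)] Any $k$ or fewer of the vectors are linearly independent over $\mathbb C$.
\item[(ii)] Let $\beta$ be a nonzero complex $k\times k$ matrix with $\ker\beta=\ker\beta^*$, and let $X=\{p:\beta e_p=0\}$. Let $(Y_i)$ and $(Z_i)$ each be a family of pairwise disjoint subsets of $[w]\setminus X$. If $e_p^*\beta e_{p'}=0$ for all $i$, $p\in Y_i$ and $p'\in Z_i$, then
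\[
\sum_i|Y_i||Z_i|<2l\,(k-|X|).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:generic}.

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
\emph{The code.} Consider the $Q^{2Dk}$ matrices $A$ of size $D\times k$ whose entries have real and imaginary parts in $\{0,\dots,Q-1\}$. Their Gram matrices $A^*A$ take at most $(5DQ^2)^{k^2}$ values. Put $D=k+\lceil\sqrt{\log n/\log w}\rceil$, and let $Q$ be the least positive integer with $Q^{2(D-k)k}\ge n(5D)^{k^2}$. Then some $n$ of the matrices have the same Gram matrix $G$. These are the items, and the word of $A$ is
\[
(Ae_1,\dots,Ae_w).
\]
The number of symbols is at most $(Qw^{O(1)})^{2D}$. We have $Q^{2(D-k)}\le4^Dn^{1/k}(5D)^k$, and both $\log Q$ and $D\log w$ are $O(\sqrt{\log n\log w})$. This gives the bound on $t$. By property (i), distinct items agree in at most $l$ coordinates.

\emph{Two items.} For distinct items $A$ and $B$, put $\beta=G-A^*B$. Then
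\[
\beta=A^*(A-B),\qquad\beta^*=B^*(B-A),\qquad\beta+\beta^*=(A-B)^*(A-B).
\]
These identities give $\ker\beta=\ker\beta^*=\ker(A-B)$. In particular $\beta\ne0$, and the set $X$ in property (ii) is the set of coordinates where $A$ and $B$ agree. If an item $E$ agrees with $A$ at $p$ and with $B$ at $p'$, then
\begin{equation}\label{eq:orth}
e_p^*\beta e_{p'}=(Ee_p)^*(Ee_{p'})-(Ae_p)^*(Be_{p'})=0 .
\end{equation}

\emph{List-disjunctness.} Suppose that $(S,T)$ is forbidden, with $T=\{A_1,\dots,A_L\}$. Let $x_{ij}$ be the number of coordinates where $A_i$ and $A_j$ agree. At least $wL-2\sum_{i<j}x_{ij}$ cells of $T$ are covered by no other target. Assign each of these cells to one item of $S$ that covers it. Let $Y_{E,i}$ be the set of coordinates of the cells of $A_i$ assigned to $E$, and put $y_{E,i}=|Y_{E,i}|\le l$.

By \eqref{eq:orth}, property (ii) applies to the pair $A_i,A_j$ with the families $(Y_{E,i})_{E\in S}$ and $(Y_{E,j})_{E\in S}$. It gives
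\[
\sum_{E\in S}y_{E,i}\,y_{E,j}<2l\,(k-x_{ij}).
\]
Any $y_1,\dots,y_L\in[0,l]$ satisfy $\sum_iy_i\le l+\frac1l\sum_{i<j}y_iy_j$. Indeed, both sides are affine in each variable, and at a corner with $r$ entries equal to $l$ the inequality reads $r\le1+\binom r2$. Summing over $E\in S$ gives
\[
wL-2\sum_{i<j}x_{ij}\ \le\ ld+2\sum_{i<j}(k-x_{ij}).
\]
Thus $w\le l\lambda+k(L-1)$, contrary to the hypothesis.
\end{proof}

We can now assemble the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:random} (for non-integer $\alpha$), Theorem~\ref{thm:sphere} and Proposition~\ref{prop:std} give, respectively,
\[
W\le\lceil l\lambda+J\rceil,\qquad W\le l\lambda+k(L-1)+1,\qquad W\le k\lambda+k+1.
\]
These imply all the upper bounds.

We have $l<\alpha$, and $kH/(H+1)<\alpha$ whenever $H<J$. Theorem~\ref{thm:star} with $w=W$ therefore shows that
\begin{equation}\label{eq:W}
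W>l\lambda-k+\frac{lH}k-\frac{lH^2}L
\end{equation}
for $H=0$, and for every integer $1\le H<J$ with $W\ge l(H+1)$.

For (a), take $H=\lfloor\Delta/(2k)\rfloor$. If $H\ge1$, then $\lambda\ge4H$, and the case $H=0$ gives $W>l(\lambda-2)\ge l(H+1)$. So \eqref{eq:W} applies. Since $H/L\le1/(2k)$, we get $W>l\lambda-k+lH/(2k)\ge l\lambda+\Delta/(8k)-k-1$.

For (b), part (a) shows that $W\ge B$ when $\lambda$ is large. Theorem~\ref{thm:tree} then excludes $W\le l\lambda+J-\gamma$.

The first estimate in (c) follows from (a). For the second we may assume $\lambda\ge3$, so that $W\ge l$. Taking $H=\lfloor W/l\rfloor-1$ in \eqref{eq:W} gives
\[
W>l\lambda-k+\frac{W-2l}{k}-\frac{W^2}{lL}.
\]
Since $W=O(\lambda)$, this rearranges to $W\ge k\lambda-O(1+\lambda^2/L)$.
\end{proof}

Theorem~\ref{thm:sphere} and Theorem~\ref{thm:coarse}, the latter with $k$ in place of $l$, also give exact exponents.

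\begin{corollary}\label{cor:plateau}
Fix $l\ge1$, and let $L\le d=n^{o(1)}$. If $l\lambda+k(L-1)<w\le k(\lambda-2)$, then $t(n,d,L,w)=n^{1/k+o(1)}$.
\end{corollary}

For fixed $l$ and $L$, this covers all but a bounded number of the weights $w$ between $l\lambda$ and $k\lambda$.

\subsection{Sparse Tests}

We now limit the number of items in each test instead.

\begin{theorem}\label{thm:rows}
Fix a non-integer $\alpha>1$ and the ratio $\lambda=d/L\ge1$. Let $n/L\to\infty$ and $\rho=\lfloor(n/L)^{1-1/\alpha}\rfloor$. The least number $t$ of rows of a $(d,L)$-list-disjunct matrix with $n$ columns and row weights at most $\rho$ satisfies
\[
l\lambda-2l-o(1)\ \le\ \frac{t\rho}{n}\ \le\ \lfloor l\lambda+J\rfloor+1+o(1).
\]
If $d$ and $L$ are fixed, and $L$ and $\lambda$ are large enough in terms of $\alpha$ and $\gamma>0$, the lower bound improves to $\lfloor l\lambda+J-\gamma\rfloor+1-o(1)$.
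\end{theorem}
\begin{proof}
Note that $n/\rho\sim L(n/L)^{1/\alpha}$. For the lower bounds we may assume $t=O(n/\rho)$. The columns of weight at most $l(\lambda-2)$ form a list-disjunct matrix. By Theorem~\ref{thm:coarse}, there are $O(L(n/L)^{l/\alpha})=o(n)$ of them. (If $l(\lambda-2)<1$, they are zero columns, and there are fewer than $L$.) Counting the ones of the matrix gives the first lower bound. The improved bound follows in the same way from Theorem~\ref{thm:tree} with $w=\lfloor l\lambda+J-\gamma\rfloor$.

For the upper bound, put $w=\lfloor l\lambda+J\rfloor+1$. Since $w>l\lambda+J$, Theorem~\ref{thm:random} applies with an exponent slightly larger than $\alpha$. It gives a matrix with $o(n/\rho)$ rows and at most $wn$ ones. Split each row into as few rows of weight at most $\rho$ as possible. This preserves list-disjunctness and adds at most $wn/\rho$ rows.
\end{proof}

\section{Encoding \& Decoding}\label{sec:dec}

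The design of Theorem~\ref{thm:sphere} has a short description. Take as items the lexicographically first $n$ matrices with Gram matrix $G$, and use each matrix as the name of its item. It suffices to store $G$, the last item and the vectors $e_p$. The tests of an item $A$ are then found from the $w$ products $Ae_p$.

For fixed $l$ and $w\ge k$, the cover decoder need not scan the columns. With at most $d$ defective items, each coordinate has at most $d$ positive symbols. For each of the at most $d^k$ choices of positive symbols in the first $k$ coordinates, solve the linear system for $A$. Then check that $A$ is an item and that its other tests are positive. The total time is $O(t)+d^kw\cdot\mathrm{poly}(\log n)$. This does not include the one-time search for $G$ and the vectors, whose existence we proved by counting.

\section{Low-Energy Massive Random Access}\label{sec:app}

In the model of \cite{iko}, each of $n$ devices owns a binary signature of length $t$, and the receiver observes the Boolean sum of the signatures of at most $d$ active devices. The weight of a signature is the number of pulses that its owner sends. A $(d,L)$-list-disjunct matrix guarantees that all active devices are discovered, with fewer than $L$ false alarms, for every activity pattern.

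If false alarms up to a fixed fraction of $d$ are acceptable, then $\lambda$ is constant, and the energy no longer grows with $d$ or $n$. For example, let $d=10L$. By Theorem~\ref{thm:random} with $\alpha=3/2$, thirteen pulses per device allow signatures of length $O(d(n/d)^{2/3})$. By Theorem~\ref{thm:coarse}, eight pulses force length $\Omega(n)$ whenever $d=o(n)$.

\section{Conclusion \& Discussion}\label{sec:concl}

For fixed $L\le d$, we found the leading term of the optimal column weight of list-disjunct matrices at every exponent. We found the second term up to constant factors and an additive constant.

Several questions remain. At integer $\alpha$ and $L\sim c\sqrt d$, we do not know the limit of $W/\lambda$ as a function of $c$. Theorem~\ref{thm:main}(b) needs both $L$ and $\lambda$ to be large, and small parameters lead to hard problems. For instance, $d=w=3$ and $L=2$ require excluding two disjoint triples with three disjoint common transversals, one of the configurations in a conjecture of Gowers and Long \cite{gl}. When $d$ is a power of $n$, Theorems~\ref{thm:coarse} and~\ref{thm:random} still apply, but Theorems~\ref{thm:star} and~\ref{thm:tree} do not capture the dependence of $t$ on $d$. Finally, we have treated only noiseless tests, and we have no explicit version of Theorem~\ref{thm:random}.

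\appendices

\section{Proof of Lemma~\ref{lem:free}}\label{app:free}

Put $N=|\mathcal C|$, $v=r+s$ and $\eta=\delta/(3v)$. Call a realization \emph{typical} if it is injective and, for every edge carrying a set $P$, at least $\eta N/q^{|P|}$ items of $\mathcal C$ agree on $P$ with the images of its ends.

For a given $P$, at most $\eta N$ items lie in smaller agreement classes. The condition on the edges therefore fails with probability at most $v\eta=\delta/3$. Every edge has $|P|\le l$. So the probability that some node is drawn from a large class and repeats an earlier item is at most $v^2q^l/(\eta N)$, which is at most $\delta/3$ for large $C$. Hence the random realization is typical with probability at least $1-2\delta/3$.

Let $i$ be the total size of the sets on the edges. The ports then have total size $kr-i$. Each typical realization has probability at most $q^i/(\eta N)^v$. The \emph{signature} of a realization lists, for each port, the symbols that the item at that helper node has on the port. There are at most $q^{kr-i}$ signatures.

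By Proposition~\ref{prop:sun}, at most $v!\,M^v$ typical realizations with a given signature lie in no sunflower of $M$ typical realizations with that signature. The total probability of these exceptions is at most
\[
\frac{v!\,M^vq^{kr}}{(\eta N)^{r+s}},
\]
which is at most $\delta/3$ for large $C$.

So with probability at least $1-\delta$, the realization $\phi$ lies in such a sunflower. Call a node \emph{moving} if the $M$ maps differ there. Some node is moving, since the maps are distinct. If no target node were moving, the images of a moving helper node would be $M>L_0$ distinct items that agree on a rare set. This is impossible, so some target node is moving.

Let $K$ be a connected component of the moving nodes that contains a target node. All maps in the sunflower agree with $\phi$ on the ports. They also agree with $\phi$ on the edges leaving $K$, because the outer ends of these edges are not moving. Their restrictions to $K$ are therefore $M$ replicas, and $K$ is free. \hfill$\square$

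\section{Proof of Lemma~\ref{lem:generic}}\label{app:generic}

We show that if (i) holds and (ii) fails, then a bounded number of the vectors satisfy a nontrivial polynomial equation.

\emph{The shape of a violation.} Take $\beta$, $X$, $(Y_i)$ and $(Z_i)$ violating (ii), and discard the pairs in which a set is empty. Let $\mu$ be the rank of $\beta$, and put
\[
x=|X|,\qquad m=k-x,\qquad K=m-\mu,\qquad y_i=|Y_i|,\qquad z_i=|Z_i|.
\]
By (i), a proper subspace of dimension $r$ contains at most $r$ of the vectors. Applying this to $\ker\beta$ gives $K\ge0$.

Let $R_i$ be the span of the row vectors $e_p^*\beta$ with $p\in Y_i$. Put $a_i=\dim R_i$ and $b_i=\mu-a_i$. We have $a_i\ge1$, because $Y_i$ avoids $X$ and $\ker\beta^*=\ker\beta$. We have $b_i\ge1$, because $R_i$ annihilates a vector outside $\ker\beta$.

The vectors indexed by $X\cup Y_i$ lie in $\{e:e^*\beta\in R_i\}$, which has dimension $k-b_i$. The vectors indexed by $X\cup Z_i$ lie in the annihilator of $R_i$, which has dimension $k-a_i$. Hence
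\[
a_i\le y_i\le K+a_i\le l,\qquad z_i\le K+b_i\le l.
\]
Since $y_iz_i\ge1$, we may keep at most $2lm$ pairs and still have $\sum y_iz_i\ge2lm$. The violation then involves at most $N=5k^3$ vectors.

\emph{A numerical inequality.} Put $\tau_i=(y_i-a_i)b_i+z_ia_i$ and $\kappa=(m^2-K^2)/(2lm)$. Note that $\kappa\le m/(2l)\le1$. We claim that $\tau_i\ge\kappa y_iz_i$.

Drop the index. The difference $\tau-\kappa yz$ is affine in each of $y$ and $z$, so it suffices to check the corners of $[a,K+a]\times[0,K+b]$. The cases $z=0$ and $y=a$ are immediate. At $(y,z)=(K+a,K+b)$ we have $\tau=yz-K^2$. Put $u=m-1$, so that $K<u\le l$. Then $yz\ge(K+1)u$ and
\[
1-\kappa\ \ge\ \frac{u^2-1+K^2}{2um}\ \ge\ \frac{K}{u+1}.
\]
It follows that $(1-\kappa)yz\ge K(K+1)u/(u+1)\ge K^2$, which proves the claim. Summing over $i$ gives $\sum\tau_i\ge m^2-K^2=\mu(2m-\mu)$. Equivalently,
\begin{equation}\label{eq:codim}
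2\mu x+\sum_i\tau_i\ \ge\ \mu(2k-\mu).
\end{equation}

\emph{A dimension count.} A \emph{pattern} on $[N]$ consists of $\mu$, $X$, the families $(Y_i)$ and $(Z_i)$, and subsets $I_i\subseteq Y_i$ of size $a_i$, such that \eqref{eq:codim} holds. The number of patterns is bounded in terms of $k$.

Treat the row vectors $f_1,\dots,f_N$ and the column vectors $e_1,\dots,e_N$ as independent variables in $\mathbb C^{2kN}$. For a pattern and a matrix $\beta$ of rank $\mu$, impose the following conditions.
\begin{itemize}
\item For $p\in X$, require $f_p\beta=0$ and $\beta e_p=0$. This has codimension $2\mu$.
\item For each $i$, require the vectors $f_p\beta$ with $p\in I_i$ to be independent, and call their span $R_i$.
\item For $p\in Y_i\setminus I_i$, require $f_p\beta\in R_i$. Given $R_i$, this has codimension $b_i$.
\item For $p\in Z_i$, require $R_ie_p=0$. Given $R_i$, this has codimension $a_i$.
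\end{itemize}
No vector is constrained twice, so the solutions have codimension at least $2\mu x+\sum\tau_i$. The conditions are unchanged when $\beta$ is scaled, and the matrices of rank $\mu$ up to scaling form a variety of dimension $\mu(2k-\mu)-1$. By \eqref{eq:codim}, the tuples $(f,e)$ that admit some $\beta$ form a constructible set of dimension less than $2kN$. This set lies in a hypersurface.

Multiply the equations of these hypersurfaces over all patterns, and multiply also by $\det(e_1,\dots,e_k)$. This gives a nonzero polynomial $P(f,e)$ that depends only on $k$. If $P(e^*,e)\ne0$ on every ordered $N$-tuple of vectors with distinct indices, then (i) and (ii) hold.

\emph{Choosing the vectors.} The change from the variables $(\bar e,e)$ to the real and imaginary parts of $e$ is linear and invertible. Hence $P(e^*,e)$ is a nonzero polynomial in these parts. This is the step that needs complex vectors.

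Put $w'=\max\{w,N\}$. Choose the real and imaginary parts of the entries of $w'$ vectors independently and uniformly from $\{1,\dots,(\deg P+1)(w')^N\}$. By the Schwartz--Zippel lemma and the union bound, with positive probability $P(e^*,e)$ vanishes on no $N$-tuple. Keep the first $w$ vectors. \hfill$\square$

\end{document}
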